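# Federated composite optimization with nearly linear communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a sum of convex terms $g_j(B_jx)$ that are distributed over several clients. Suppose that the terms of client $i$ involve $d_i$ variables in total and at most $s_i$ variables each. We give a primal dual algorithm that reaches accuracy $\varepsilon$ with $\tilde O(\sum_i s_id_i)$ bits, counting uplink and downlink on point-to-point links. The dependence on $1/\varepsilon$ and on the number of terms is polylogarithmic. No smoothness, strong convexity, similarity between clients or rank condition is needed. For bounded $s_i$, the bound is optimal up to logarithmic factors for every pattern of shared variables. Applications include graph-guided regression, tomography and multicommodity flow.

**Keywords.** Federated learning, primal dual method, quantization, communication complexity.

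## 1. Introduction

In federated learning, a server and $N$ clients fit a common model to data that are stored at the clients. Communication is usually the scarce resource. FedAvg [1] saves it by local steps, QSGD [2] by quantization, and FedPAQ [3] by both. Regularizers with a simple proximity operator are treated in [4, 5].

Many models in imaging and classification have the more general form
$$\min_x\ \frac1N\sum_{i=1}^N f^{(i)}(x)+g(Bx).\tag{1.1}$$
For this problem, Zhu, Liang and Zhang [6] proposed FPDFP, a federated version of the primal dual fixed point method [7]. Each participating client uploads a quantized primal vector and a quantized dual vector in every round. They prove an $O(1/k)$ rate when the loss is smooth and strongly convex, heterogeneity and dual variables are bounded, and $B$ has full row rank. The resulting bound on the number of bits grows polynomially in $1/\varepsilon$.

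Both matrices tested in [6], a graph matrix stacked on the identity and a discrete gradient, have more rows than columns. They violate the rank condition, but matrices of this kind have another property: their rows are sparse. We ask how many bits such problems actually require. To that end we consider
$$F^*=\min_{x\in\mathbb R^d,\ \|x\|\le R}F(x),\qquad F=\sum_{j=1}^m\varphi_j,\qquad \varphi_j(x)=g_j(B_jx),\tag{1.2}$$
with convex $g_j$. Client $i$ holds a nonempty set $J_i$ of terms. They depend only on a known set $D_i$ of $d_i$ coordinates, and the sets $D_i$ cover all coordinates. The server may hold a further set $J_0$ of arbitrary convex terms, for which we take $B_j=I$.

**Definition 1.1.** Client $i$ has *width* $s_i\in\{1,\dots,d_i\}$ if its matrices $B_j$ belong to a publicly known family $\mathcal B_i$ with $|\mathcal B_i|\le(2md)^{s_i}$, whose members have at most $s_i$ rows, orthonormal and supported on $D_i$.

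The main example is a client whose terms each depend on at most $s_i$ coordinates. Then $\mathcal B_i$ consists of all coordinate selectors of that size, and the functions and their supports are private.

Each client has its own link to the server, and every bit in either direction is counted. As usual in communication complexity, local computation is exact and free.

Compressed first-order methods such as [8] have costs that are polynomial in a condition number or in $1/\varepsilon$. Cutting-plane methods avoid this dependence at a cost of $\tilde O(Nd^2)$ bits; see [9, 10] for this line of work. Building on [11], Ghadiri et al. [12] obtained $\tilde O(\sum_i d_i^2)$ uplink bits when the downlink is free. They also obtained $\tilde O(Nd^{3/2}+d^2)$ bits in both directions for well-conditioned linear programs.

Sparsity is known to help when a single violated constraint is already a valid cut. This gives nearly linear two-party protocols for bipartite matching and transshipment [13]. The argument does not apply to (1.2), because a subgradient of a sum of sparse terms is dense. For capacitated minimum-cost flow, whose dual has width two, the two-party bound in [14] is $\tilde O(d^{3/2})$.

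Our contributions are as follows. Write $S=\sum_{i=1}^Ns_id_i$.

- We give an algorithm for (1.2) whose error after $K$ steps decays like $(\log K)/K$, while its total communication is $O(S\log^8(2mdK))$ bits (Theorems 3.7 and 3.8). For bounded width, all communication together amounts to polylogarithmically many copies of each client's own variables. For $s_i=d_i$, it gives the bound $\tilde O(\sum_id_i^2)$ of [12] with the downlink now counted.
- We show that $\sum_id_i$ bits are necessary (Theorem 3.9). For bounded width, the complexity is therefore $\tilde\Theta(\sum_id_i)$ for every family of sets $D_i$.
- We apply the result to the two models of [6], and we recover private dual solutions of resource allocation problems.

**Paper organization.** Section 2 describes the algorithm and Section 3 analyzes it. Section 4 contains the applications. The lemmas are proved in the Appendix.

## 2. Algorithm

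Let $M$ bound the norms of the subgradients of $g_j$ at the points $B_jx$ with $\|x\|\le R$. After shifting and rescaling, we take $R=1$, $M=1/m$ and $\varphi_j(0)=0$. Then $F$ is $1$-Lipschitz and $|F|\le1$ on the unit ball. Fix $K=2^P-1\ge3$, put $\Lambda=\log(2mdK)$, and set
$$L=40,\quad \lambda=2^{10}L^2,\quad \gamma=\frac{2^{-12}}L,\quad c=2^{-8},\quad \delta=\frac1{3dmK},\quad \nu=\frac1{(m+1)K}.$$

The server is party $0$, with $D_0=\{1,\dots,d\}$, $d_0=d$ and $s_0=1$. We identify an affine function with a vector $a\in\mathbb R^{d+1}$ by $a(x)=\langle a,(x,1)\rangle$. Let $E_i$ be the space of vectors supported on $D_i$ and the last coordinate. The projection of $X\in\mathbb R^{d+1}$ onto $E_i$ is written $X_i$.

**Quantized dual variables.** For $a=(B_j^Tv,\rho)$, define $Q(a)$ by rounding the entries of $v$ toward zero to $\delta\mathbb Z$ and replacing $\rho$ by $\delta\lfloor\rho/\delta\rfloor-d\delta$. Then
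$$0\le a(x)-Q(a)(x)\le\frac1{mK}\qquad(\|x\|\le1).\tag{2.1}$$
A dual variable $v\in\partial g_j(B_jx)$ defines the tangent $(B_j^Tv,-g_j^*(v))$ of $\varphi_j$ at $x$. Let $C_j$ be the finite set of quantized tangents at points of the ball.

Let $\mathcal A_i$ be the set of vectors $(B^Tv,\rho)$ of norm at most $8$, where $B\in\mathcal B_i$ and all entries of $v$ and $\rho$ lie in $\delta\mathbb Z$. This set is symmetric, and an element of it can be named with $O(s_i\Lambda)$ bits.

**The server's problem.** The server collects *cuts* $\xi_1,\dots,\xi_t$. Cut $\alpha$ comes from a party $i(\alpha)$ and lies in $E_{i(\alpha)}$. Let $I_i$ be the indices of the cuts from party $i$. For $r\in(0,\infty)^t$, define a scalar function and a matrix acting on $E_i$ by
$$h(q,r_\alpha)=\frac{q^2}{r_\alpha}+r_\alpha-1-\log r_\alpha\ \ge0,\qquad H_i(r)=I+\sum_{\alpha\in I_i}\frac{\xi_\alpha\xi_\alpha^T}{r_\alpha^2}.$$

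A *block* is an integer interval $(l2^p,(l+1)2^p]$ with $l\ge0$ and $0\le p<P$. The weight of cut $\alpha$ is
$$w_\alpha=1+\tfrac1P\,\#\{\text{blocks }b:\ \alpha\in b\subseteq(0,t]\}\in[1,2].$$
With $q_\alpha=\langle\xi_\alpha,X\rangle$, set
$$\psi_t(X,r)=\sum_{i=0}^Ns_i\Big[\|X_i\|^2+\sum_{\alpha\in I_i}\big(w_\alpha h(q_\alpha,r_\alpha)-Lq_\alpha\big)+\lambda\log\det H_i(r)\Big].\tag{2.2}$$
The server minimizes $\psi_t$ over $r>0$ and $X$ in the cone $\{\theta(x,1):\theta\ge0,\ \|x\|\le1\}$. The sublevel sets are compact, so a minimizer $(X^t,r^t)$ exists. We call the minimum $\Phi_t$. Note that $X^0=0$ and $\Phi_0=0$.

**The clients' views.** Client $i$ knows only approximations $\tilde X_i$ and $\tilde r_\alpha$, $\alpha\in I_i$. We call them its *view*, and the server keeps a copy. Put
$$\tilde H_i=H_i(\tilde r),\qquad \|a\|_i=(a^T\tilde H_i^{-1}a)^{1/2}.$$
The views will satisfy
$$\tilde r_\alpha/2\le r^t_\alpha\le2\tilde r_\alpha,\qquad |\langle a,X^t-\tilde X_i\rangle|\le c\|a\|_i\quad(a\in\mathcal A_i).\tag{2.3}$$
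The server's own view is exact.

> **Algorithm 2.1 (federated sampled cuts).**
>
> Set $t=0$ and $\tilde X_i=0$. Choose arbitrary *anchors* $z_j\in C_j$. Whenever the anchors are set, client $i$ uploads $Q(\sum_{j\in J_i}z_j)$, quantized in the coordinates $D_i$. The server lets $Z$ be the sum of these uploads and its own anchors.
>
> For $k=1,\dots,K$:
>
> 1. For each party $i$ and $j\in J_i$, let $u_j$ be the first maximizer, in a fixed order, of
> $$\Gamma_j=\max_{u\in C_j}\ \langle u-z_j,\tilde X_i\rangle+c\|u-z_j\|_i.$$
> Put $a_j=z_j-u_j$. Let $\Gamma^{(i)}$ be $\sum_{j\in J_i}\Gamma_j$ rounded up to $\nu\mathbb Z$.
> 2. The server writes $X^t=\theta(x_k,1)$ and sets
> $$\tau_k=\min\Big\{1,\ \theta^{-1}\Big(\langle Z,X^t\rangle+\sum_{i=0}^N\Gamma^{(i)}\Big)\Big\}.$$
> If $\theta=0$, it takes $x_k=0$ and $\tau_k=1$. It owns the extra affine function $a_0=\tau_k-Z$.
> 3. For $j=0,\dots,m$ with owner $i$, let $\pi_j$ be the least positive multiple of $\nu$ that is at least $\|a_j\|_i/(32s_i)$.
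> 4. Select index $j$ with probability $\pi_j$, and nothing with the remaining probability. If $j$ is selected and has owner $i$, append the cut $\xi=\gamma a_j/(s_i\pi_j)$. Then increase $t$, minimize (2.2), and run Algorithm 2.2.
> 5. If $k+1$ is a power of two, replace each $z_j$ by $Q$ of the average of $u_j$ over steps $(k+1)/2,\dots,k$.
>
> Output $\hat x=\frac1K\sum_kx_k$, rounded toward zero to $\delta\mathbb Z^d$, and send its coordinates in $D_i$ to client $i$.

All $u_j$ and $z_j$ have slope of norm at most $1/m$ and constant term in $[-3/m,0]$. Hence $\|a_j\|\le8/m$ for $j\ge1$, and $a_j\in\mathcal A_i$ when $j$ belongs to client $i$. Lemma 3.4 shows that $|\tau_k|\le2$, so $\|a_0\|\le7$. It follows that $\sum_j\pi_j\le\frac12+\frac1K<1$, and every cut has norm at most $(m+1)K$.

A client's quantities in Steps 1 and 3 change only when its view or its anchors change. It reports $\Gamma^{(i)}$ and $\sum_{j\in J_i}\pi_j$ at the start and after such changes. In Step 4 the server draws the party, and that party draws $j$ and uploads $a_j$. Every server message includes $k$, so the clients can form the averages in Step 5. Apart from the anchor updates, a step that selects nothing needs no communication.

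To maintain the views, we use the binary expansion of $t$. It splits $(0,t]$ into at most $P$ *active* blocks, and exactly one block becomes active when $t$ increases. For $b=(t_1,t_2]$, put $Y_{b,i}=X_i^{t_2}-X_i^{t_1}$. Client $i$ holds an estimate $\tilde Y_{b,i}$ for each active block, zero by default, and $\tilde X_i$ is their sum. Let $\eta=c/P$.

> **Algorithm 2.2 (update of the view of each client $i$).**
>
> To *correct* block $b$: while some $a\in\mathcal A_i$ satisfies $\langle a,Y_{b,i}-\tilde Y_{b,i}\rangle>\eta\|a\|_i$, the server sends $(b,a)$, and both sides add $\eta\tilde H_i^{-1}a/\|a\|_i$ to $\tilde Y_{b,i}$.
>
> 1. Tell the client to delete any nonzero estimates of blocks that are no longer active.
> 2. If the new cut belongs to $i$, add it with $\tilde r_t=1$. *Reset* each $\tilde r_\alpha$ that violates (2.3) to the power of two nearest to $r^t_\alpha$ on the logarithmic scale, by successive doublings or halvings. After each addition, doubling or halving, correct the remaining old blocks.
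> 3. For the new active block $b$, round $\langle\xi_\alpha,Y_{b,i}\rangle/\tilde r_\alpha$ toward zero to an integer $n_\alpha$, for each $\alpha\in I_i$. Send the nonzero $n_\alpha$, set $\tilde Y_{b,i}=\tilde H_i^{-1}\sum_\alpha n_\alpha\xi_\alpha/\tilde r_\alpha$, and correct $b$.

In summary, the algorithm rests on three ideas.

- The dense cut $\tau_k-\sum_ju_j$ equals $\sum_{j\ge0}a_j$, and only one piece is sampled. At a minimizer, the absolute values of the pieces are controlled by the optimality gap, so sampling causes only a relative error.
- Cuts raise $\Phi_t$ by a constant each on average, while $\Phi_t$ stays below $O(S\Lambda)$. This limits the uplink.
- The growing weights $w_\alpha$ make the same potential control the movement of $X^t$ over every block. This limits the downlink.

**Remark 2.1.** Several ingredients have predecessors.

- The determinant in (2.2) is Vaidya's volumetric barrier [15]. Potentials with one part per client appear in [11].
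- Anchors are used as in SVRG [16] and DIANA [17], with the doubling epochs of [18].
- The sampling rule is a relative of online row sampling [19], and the bonus in Step 1 comes from linear bandits [20].
- Lazy updates on dyadic time scales are used in robust interior point methods [21]. The corrections are perceptron steps.

## 3. Convergence Analysis

We make two assumptions throughout this section.

**Assumption 3.1.** Each $g_j$ is finite and convex. Its subgradients at $B_jx$ have norm at most $M$ for $\|x\|\le R$.

**Assumption 3.2.** Client $i$ has width $s_i$.

Assumption 3.1 plays the role of the bounded dual variables in [6], but $M$ will enter the communication only through its logarithm. We keep the normalization of Section 2, and all constants in $O(\cdot)$ are absolute.

Let $n\le K$ be the final number of cuts. When all $r_\alpha\ge1$, the determinant terms in (2.2) sum to at most
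$$U:=\lambda\sum_{i=0}^Ns_i(d_i+1)\log\big(1+(m+1)^2K^3\big)=O(S\Lambda).$$
Evaluating (2.2) at $X=0$ and $r_\alpha=1$ gives
$$\Phi_t\le U\qquad\text{for all }t.\tag{3.1}$$

Let $\psi_t^-$ be obtained from $\psi_{t-1}$ by appending cut $t$ with weight $1$ and leaving the old weights unchanged. The gain from the growth of the weights is
$$A_t=\Phi_t-\min\psi_t^-\ge0.$$

**Lemma 3.3 (one cut).** Let $i=i(t)$ and $\sigma^2=\xi_t^TH_i(r^{t-1})^{-1}\xi_t$. If $L\sigma\le2^{-6}$, then
$$\Phi_t-\Phi_{t-1}\ge A_t+s_i\big(16L^2\sigma^2-L\langle\xi_t,X^{t-1}\rangle\big).$$

**Lemma 3.4 (the pieces).** Let $x^*$ solve (1.2), and suppose that (2.3) holds at every step. Then $F(x_k)-2/K\le\tau_k\le1$, and at every step
$$\sum_{j=0}^m\langle a_j,X^t\rangle\le2c\sum_{i=0}^N\sum_{j\in J_i}\|a_j\|_i+\frac1K.\tag{3.2}$$
Writing $a_j^k$ for the pieces at step $k$, we also have
$$\sum_{k=1}^K\sum_{j=0}^m\Big(a_j^k(x^*)-\frac{|a_j^k(x^*)|}{10}\Big)\ge\frac12\sum_{k=1}^K\big(F(x_k)-F^*\big)-4.\tag{3.3}$$

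For a block $b=(t,t']\subseteq(0,n]$, define the *movement* at party $i$ by
$$G_{b,i}=\|Y_{b,i}\|^2+|I_i\cap b|+\sum_{\alpha\in I_i,\ \alpha\le t}\min\Big\{1,\ \frac{\langle\xi_\alpha,Y_{b,i}\rangle^2}{(r_\alpha^{t'})^2}+\log^2\frac{r_\alpha^{t'}}{r_\alpha^t}\Big\}.$$
Let $G_i$ be the sum of $G_{b,i}$ over all these blocks.

**Lemma 3.5 (total movement).** In every run,
$$\sum_{i=0}^Ns_iG_i\le96P\Big(U+LP\sum_{t=1}^nA_t+(L+1)\sum_{t=1}^ns_{i(t)}\Big).$$

**Lemma 3.6 (cost of a view).** Algorithm 2.2 terminates and maintains (2.3). Over the whole run it sends $O(\Lambda^4G_i)$ messages to client $i$. Each of these messages, and each report or piece $a_j$ uploaded by that client, has $O(s_i\Lambda)$ bits.

We can now prove the main results.

**Theorem 3.7 (convergence rate).** The output of Algorithm 2.1 satisfies
$$\mathbb E\,F(\hat x)-F^*=O(S\Lambda/K).$$

*Proof.* For a cut $\xi$ from party $i$, put $\zeta=L\|\xi\|_i$, using the view at the time of sampling. By Step 3, $\zeta\le2^{-7}$, and $\zeta\ge2^{-8}$ unless $\pi_j=\nu$. By (2.3), the number $L\sigma$ in Lemma 3.3 lies in $[\zeta/2,2\zeta]$. Thus the lemma applies, and $16L^2\sigma^2\ge4\zeta^2$.

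Let $\mathbb E_k$ denote expectation conditional on the history before step $k$, with $\xi=0$ and $\zeta=0$ if nothing is selected. By (3.2),
$$\mathbb E_k\big[s_iL\langle\xi,X^t\rangle\big]=L\gamma\sum_j\langle a_j,X^t\rangle\le2c\,\mathbb E_k[s_i\zeta]+\frac{L\gamma}K.$$
The quantity $4\zeta^2-2c\zeta$ is at least $2^{-15}$ when $\zeta\ge2^{-8}$, and at least $-2^{-15}$ always. The expected number of selections with $\pi_j=\nu$ is at most $(m+1)K\nu=1$, and $s_i\le d$. Summing Lemma 3.3 therefore gives
$$\mathbb E\,\Phi_n\ge\mathbb E\sum_{t=1}^nA_t+2^{-15}\,\mathbb E\sum_{t=1}^ns_{i(t)}-d.\tag{3.4}$$

Next evaluate $\psi_n$ at $X=(x^*,1)$ and $r_\alpha=1+|\xi_\alpha(x^*)|$. Since $h(q,1+|q|)\le2|q|$, $w_\alpha\le2$ and $L=40$,
$$\Phi_n\le2\sum_{i=0}^Ns_i+U-L\sum_{\alpha=1}^ns_{i(\alpha)}\Big(\xi_\alpha(x^*)-\frac{|\xi_\alpha(x^*)|}{10}\Big).$$
The expectation of the last sum is $\gamma$ times the expectation of the left side of (3.3). Since $\mathbb E\,\Phi_n\ge-d$ by (3.4), we obtain
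$$\mathbb E\sum_{k=1}^K\big(F(x_k)-F^*\big)=O(S\Lambda).$$
Convexity gives the claim for the average of the $x_k$. The final rounding changes $F$ by at most $1/K$. ∎

**Theorem 3.8 (communication).** Algorithm 2.1 communicates $O(S\Lambda^8)$ bits in expectation, over all links and in both directions. In the original units of (1.2), it achieves $\mathbb E\,F(\hat x)-F^*\le\varepsilon$ with an expected total of
$$O\Big(\sum_{i=1}^Ns_id_i\cdot\log^8\big(2md\,(1+MR/\varepsilon)\big)\Big)\ \text{bits}.$$

*Proof.* By (3.1) and (3.4), both $\mathbb E\sum_tA_t$ and $\mathbb E\sum_ts_{i(t)}$ are $O(S\Lambda)$. Since $P=O(\Lambda)$, Lemma 3.5 gives $\mathbb E\sum_is_iG_i=O(S\Lambda^3)$. By Lemma 3.6, the views cost $O(S\Lambda^8)$ bits in expectation.

Client $i$ is selected $|I_i|\le G_i$ times. Apart from anchor updates, it reports at most once per selection or received message. These costs obey the same bound. The $P+1$ anchor uploads, their reports and the output cost $O(d_i\Lambda^2)$ further bits for client $i$.

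Undoing the normalization multiplies the error by $mMR$. Since $S\le md^2$, Theorem 3.7 lets us take $K$ polynomial in $md(1+MR/\varepsilon)$. ∎

The matching lower bound is elementary. As usual, messages are self-delimiting.

**Theorem 3.9 (lower bound).** Fix any sets $D_1,\dots,D_N$, and consider problems of width one with $R,M=O(\sqrt d)$. Suppose a protocol gives the server a $1/(5N)$-optimal point with probability at least $2/3$. Then on some instance it uses at least $\sum_id_i$ uplink bits in expectation.

*Proof.* Take $R=7\sqrt d$. Give client $i$ the terms $(x_l-b_{il})^2$ for $l\in D_i$, where the $b_{il}$ are independent and uniform on $\{0,\dots,7\}$. Let $N_l$ be the number of clients that use coordinate $l$. Then
$$F(x)-F^*=\sum_l\frac1{N_l}\Big(N_lx_l-\sum_ib_{il}\Big)^2.$$
A $1/(5N)$-optimal point therefore determines every integer $\sum_ib_{il}$.

Condition on all random bits of the protocol and on the inputs of all clients except $i$. The output is then a function of the string uploaded by client $i$. This string determines $(b_{il})_{l\in D_i}$ with overall error probability at most $1/3$. By Fano's inequality, its conditional entropy is at least $3d_i-1-d_i\ge d_i$, and so is its expected length. Now sum over $i$. ∎

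## 4. Applications

In this section, $\tilde O$ hides powers of the logarithm in Theorem 3.8.

### 4.1. Graph-Guided Logistic Regression

Consider a logistic loss with the regularizer $\frac{\mu_1}2\|x\|^2+\mu_2\|Bx\|_1$, as in [6]. Suppose that each sample has at most $s$ nonzero features. Give the regularizer to the server and treat each sample as one term. Theorem 3.8 yields $\tilde O(Nds)$ bits. The number of samples and $\|B\|$ enter only through logarithms, $B$ may have any rank, and $\mu_1=0$ is allowed.

The graph may also be private. Penalties $w_{ll'}|x_l-x_{l'}|$ have width two, so they may be distributed arbitrarily among the clients. A client may then hold on the order of $d_i^2$ edges, while its share of the bound remains $\tilde O(sd_i)$.

### 4.2. Computed Tomography Reconstruction

Let the scanner geometry be public, and let the server hold the total variation term. Client $i$ has one private convex fidelity term for each of its rays. Taking $\mathcal B_i$ to be its normalized rays gives $s_i=1$. The cost is $\tilde O(\sum_id_i)$, where $d_i$ counts the voxels met by these rays.

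For plain least squares, one backprojection per client already achieves this cost. Theorem 3.8 extends it, up to logarithms, to Poisson transmission likelihoods, $\ell_1$ and Huber losses, and private weights.

### 4.3. Resource Allocation and Multicommodity Flow

The clients can also recover their dual variables. Consider a feasible problem
$$\mathrm{OPT}=\min\Big\{\sum_{j=1}^mf_j(v_j):\ \sum_jT_j^Tv_j=b,\ v_j\in\mathcal V_j\Big\}.\tag{4.1}$$
Here $\mathcal V_j$ is a compact convex set in the ball of radius $M\ge1$, and $f_j:\mathcal V_j\to[0,M]$ is continuous and convex. For $j\in J_i$, the matrix $T_j$ has norm at most $1$ and at most $s_i$ nonzero columns, all in $D_i$. The server knows $b$.

**Corollary 4.1.** Let $0<\varepsilon\le1$. With $\tilde O(S)$ expected bits and probability at least $2/3$, the clients obtain $\hat v_j\in\mathcal V_j$ such that
$$\sum_jf_j(\hat v_j)\le\mathrm{OPT}+\varepsilon,\qquad\Big\|\sum_jT_j^T\hat v_j-b\Big\|\le\varepsilon.$$

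*Proof.* Put $\mu=\varepsilon^2/(16mM^2)$ and
$$F(x)=\sum_j\max_{v\in\mathcal V_j}\Big[\langle v,T_jx\rangle-f_j(v)-\frac\mu2\|v\|^2\Big]-\langle b,x\rangle+\frac\mu2\|x\|^2.$$
The gradient of $F$ is $(m/\mu+\mu)$-Lipschitz, and its global minimizer has norm at most $2mM/\mu$. By Theorem 3.8 and Markov's inequality, we find $\hat x$ with error at most $\mu^2/(2m/\mu+2\mu)$ with probability at least $2/3$. In that case $\|\nabla F(\hat x)\|\le\mu$.

Each client computes its maximizers $\hat v_j$ at $\hat x$. The residual is
$$e=\sum_jT_j^T\hat v_j-b=\nabla F(\hat x)-\mu\hat x.$$
Comparing the maximizers with a solution of (4.1) gives
$$\sum_jf_j(\hat v_j)\le\mathrm{OPT}+\frac{\mu mM^2}2+\langle e,\hat x\rangle\le\mathrm{OPT}+\frac{\mu(mM^2+1)}2-\frac\mu2\|\hat x\|^2.$$
This proves the first claim. It also gives $\mu\|\hat x\|^2\le4mM$, so $\|e\|\le\mu+\sqrt{4mM\mu}\le\varepsilon$. ∎

For example, take $\kappa$ commodities in a network with convex arc costs and joint capacities. Suppose that the arcs of client $i$ touch $n_i$ vertices. Then $d_i=\kappa n_i$ and $s_i=2\kappa$, so a high-accuracy flow costs $\tilde O(\kappa^2\sum_in_i)$ bits.

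## 5. Conclusion

Federated convex problems with terms of bounded width can be solved to high accuracy with $\tilde\Theta(\sum_id_i)$ bits, counting both directions. This is a result about communication. The algorithm solves its local subproblems exactly, uses many short sequential exchanges, and has constants that we have not optimized. It uploads differences of individual tangents and gives no privacy guarantee. For large width, we have not proved that the factor $s_i$ is necessary.

## 6. Appendix

### 6.1. Appendix A

We first record how $\psi_t$ grows away from its minimizer. Write $(X,r)=(X^t,r^t)$, and let $(X',r')$ be any feasible point. Put $q'_\alpha=\langle\xi_\alpha,X'\rangle$ and $\rho_\alpha=r'_\alpha/r_\alpha$, and define
$$\beta_\alpha=\frac{(q'_\alpha-\rho_\alpha q_\alpha)^2}{r'_\alpha}+\rho_\alpha-1-\log\rho_\alpha,\qquad W_i=\|X'_i-X_i\|^2+\sum_{\alpha\in I_i}\beta_\alpha.$$

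**Lemma 6.1.** We have $\psi_t(X',r')\ge\Phi_t+\sum_is_iW_i$. If $\beta_\alpha\le1/10$, then $\rho_\alpha\in[\frac12,2]$. Moreover,
$$\min\Big\{1,\ \frac{(q'_\alpha-q_\alpha)^2}{(r'_\alpha)^2}+\log^2\rho_\alpha\Big\}\le96\beta_\alpha,\tag{6.1}$$
$$\|X'_i-X_i\|_{H_i(r)}\le4\sqrt{W_i}+13W_i.\tag{6.2}$$

*Proof.* By the Cauchy–Binet formula, $\det H_i(r)$ is a polynomial in the numbers $r_\alpha^{-2}$ with nonnegative coefficients. Its logarithm is therefore convex and nonincreasing in $(\log r_\alpha)_\alpha$, and hence convex in $r$. The function $h$ is convex, and its Bregman divergence is $\beta_\alpha$. First-order optimality and $w_\alpha\ge1$ now give the first claim.

At the minimizer, $\partial\psi_t/\partial r_\alpha=0$. The determinant term is nonincreasing, so $1-1/r_\alpha-q_\alpha^2/r_\alpha^2\ge0$. Thus $r_\alpha\ge1$ and $|q_\alpha|\le r_\alpha$.

Suppose $\beta_\alpha\le1/10$, and drop the index $\alpha$. Then $\rho\in[\frac12,2]$, and on this interval $\rho-1-\log\rho\ge(\rho-1)^2/8$. Hence
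$$\frac{(q'-q)^2}{r^2}\le\frac{2(q'-\rho q)^2}{r^2}+2(\rho-1)^2\le16\beta,\qquad\log^2\rho\le4(\rho-1)^2\le32\beta.$$
This proves (6.1), which is trivial when $\beta>1/10$. It also shows that $\|X'_i-X_i\|^2_{H_i(r)}\le16W_i$ when $W_i\le1/10$.

If $W_i>1/10$, move only the fraction $1/(10W_i)$ of the way from $(X,r)$ to $(X',r')$. By convexity, the value of $W_i$ at that point is at most $1/10$. The previous bound gives $\|X'_i-X_i\|_{H_i(r)}\le10\sqrt{1.6}\,W_i\le13W_i$. ∎

*Proof of Lemma 3.3.* Apply Lemma 6.1 at time $t-1$, and put $W=W_i$. Let $r_{\rm new}$ be the variable of the new cut, and let $q'=\langle\xi_t,X'\rangle$. The matrix determinant lemma gives
$$\psi_t^-\ge\Phi_{t-1}+s_i\big(W-Lq'+\Theta\big),$$
where
$$\Theta=h(q',r_{\rm new})+\lambda\log\Big(1+\frac{\xi_t^TH_i(r')^{-1}\xi_t}{r_{\rm new}^2}\Big)\ge0$$
and $H_i(r')$ contains only the old cuts. By (6.2) and $13L\sigma\le1/4$,
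$$Lq'-L\langle\xi_t,X^{t-1}\rangle\le L\sigma\big(4\sqrt W+13W\big)\le\frac W2+16L^2\sigma^2.$$

It remains to show that $W/2+\Theta\ge32L^2\sigma^2$. If $W>1/10$ or $r_{\rm new}>2$, the left side is at least $1/20$, which suffices. Otherwise $H_i(r')\preceq4H_i(r^{t-1})$, and
$$\Theta\ge\lambda\log(1+\sigma^2/16)\ge\lambda\sigma^2/32=32L^2\sigma^2.$$
Minimizing $\psi_t^-$ completes the proof. ∎

*Proof of Lemma 3.5.* Fix a block $b=(t,t']$, and evaluate all quantities at $(X^{t'},r^{t'})$. When $b$ is completed, the weight of each of its cuts increases by at least $1/P$. Thus
$$\sum_{\alpha\in b}s_{i(\alpha)}h(q_\alpha,r_\alpha)\le P\big(\psi_{t'}-\psi_{t'}^-\big)\le PA_{t'}.$$
We have $h(q,r)\ge|q|-1$, because $q^2/r+r/4\ge|q|$ and $3r/4\ge\log r$. Hence
$$\sum_{\alpha\in b}s_{i(\alpha)}|q_\alpha|\le PA_{t'}+\sum_{\alpha\in b}s_{i(\alpha)}.$$

Between $\psi_t$ and $\psi_{t'}$, every change other than the new linear terms is nonnegative. Therefore $\psi_t\le\Phi_{t'}+L\sum_{\alpha\in b}s_{i(\alpha)}|q_\alpha|$. Lemma 6.1 at time $t$ yields
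$$\sum_is_iW_i\le\Phi_{t'}-\Phi_t+LPA_{t'}+L\sum_{\alpha\in b}s_{i(\alpha)}.$$
By (6.1), $G_{b,i}\le96W_i+|I_i\cap b|$. Sum over the blocks of one length. The differences of $\Phi$ telescope to at most $U$, by (3.1) and $\Phi_0=0$. There are $P$ lengths, and the lemma follows. ∎

### 6.2. Appendix B

*Proof of Lemma 3.4.* For a term of client $i$, every difference $u-z_j$ with $u\in C_j$ belongs to $\mathcal A_i$. Thus (2.3) gives
$$\max_{u\in C_j}\langle u-z_j,X^t\rangle\le\Gamma_j\le-\langle a_j,X^t\rangle+2c\|a_j\|_i.\tag{6.3}$$
The same holds for the server's terms, because its view is exact.

By (2.1), we have $0\le\sum_jz_j-Z\le1/K$ on the ball. Also, $C_j$ contains a quantized tangent at $x_k$. The left inequality in (6.3), together with $F\le1$, therefore gives $\tau_k\ge F(x_k)-2/K$.

If $\theta=0$, then $X^t=0$ and (3.2) is trivial. Otherwise $\langle a_0,X^t\rangle\le\sum_i\Gamma^{(i)}\le\sum_j\Gamma_j+1/K$, and the right inequality in (6.3) gives (3.2).

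For (3.3), define
$$e_k=\sum_{j\ge1}\big(\varphi_j-u_j\big)(x^*),\qquad\bar e_k=\sum_{j\ge1}\big(\varphi_j-z_j\big)(x^*),$$
using the values at step $k$. All summands are nonnegative, since $u_j$ and $z_j$ lie below $\varphi_j$ on the ball. Put
$$\Delta_k=\tau_k-F^*+\frac2K+e_k\ \ge\ F(x_k)-F^*+e_k.$$
Directly from the definitions,
$$\sum_{j\ge0}a_j^k(x^*)\ge\Delta_k-\frac2K,\qquad\sum_{j\ge1}|a_j^k(x^*)|\le e_k+\bar e_k,\qquad|a_0^k(x^*)|\le|\tau_k-F^*|+\bar e_k+\frac1K.$$
Since $\tau_k-F^*\ge-2/K$, the absolute values sum to at most $\Delta_k+2\bar e_k+3/K$.

Initially $\bar e_1\le3$. For $2^p\le k<2^{p+1}$ with $p\ge1$, the number $\bar e_k$ is at most $1/K$ plus the average of $e_{k'}$ over $2^{p-1}\le k'<2^p$. Hence $\sum_k\bar e_k\le4+2\sum_k\Delta_k$, and
$$\sum_{k,j}|a_j^k(x^*)|\le5\sum_k\Delta_k+11.$$
The left side of (3.3) is thus at least $\frac12\sum_k\Delta_k-4$. ∎

### 6.3. Appendix C

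*Proof of Lemma 3.6.* Fix a client $i$.

**Corrections.** For an active block $b$, put $e=Y_{b,i}-\tilde Y_{b,i}$ and call $e^T\tilde H_ie$ its energy. Expanding the square shows that each correction lowers the energy by more than $\eta^2$. Every correction loop therefore terminates. At termination, $|\langle a,e\rangle|\le\eta\|a\|_i$ for all $a\in\mathcal A_i$, by symmetry of $\mathcal A_i$. Summing over at most $P$ active blocks gives the second part of (2.3). The resets enforce the first part.

**Initial energy.** In Step 3, let $f_\alpha=\langle\xi_\alpha,Y_{b,i}\rangle/\tilde r_\alpha-n_\alpha$. Let $\Xi$ be the matrix consisting of the identity on $E_i$ followed by the columns $\xi_\alpha/\tilde r_\alpha$. Then $\tilde H_i=\Xi\Xi^T$ and $e=\tilde H_i^{-1}\Xi\,(Y_{b,i},f)$. The matrix $\Xi^T\tilde H_i^{-1}\Xi$ is an orthogonal projection, so
$$e^T\tilde H_ie\le\|Y_{b,i}\|^2+\sum_{\alpha\in I_i}\min\Big\{1,\frac{\langle\xi_\alpha,Y_{b,i}\rangle^2}{\tilde r_\alpha^2}\Big\}\le4G_{b,i}.$$
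The same expression bounds the number of nonzero $n_\alpha$.

**Changes of the matrix.** A doubling does not increase any energy. An addition or a halving adds a matrix $vv^T$ to $\tilde H_i$, where $v$ is a multiple of an element of $\mathcal A_i$ and $\|v\|_i^2\le3$ before the change. All old blocks are corrected at that moment, so each energy increases by $\langle v,e\rangle^2\le3\eta^2$. If there are $\chi_i$ additions, doublings and halvings in total, the number of corrections is therefore at most
$$4\eta^{-2}G_i+3P\chi_i.\tag{6.4}$$

**Sizes of the numbers.** There are at most $K$ cuts, each of norm at most $(m+1)K$. By (2.2) and (3.1),
$$\|X^t\|^2+\sum_\alpha h(q_\alpha,r^t_\alpha)\le U+Ld(m+1)K^2\|X^t\|.$$
Thus $\|X^t\|$ and all $r_\alpha^t$ are polynomially bounded in $mdK$. Also $r_\alpha^t\ge1$ by the proof of Lemma 6.1, so $\tilde r_\alpha\ge1$. Each reset therefore takes $O(\Lambda)$ doublings or halvings, and each $n_\alpha$ has $O(\Lambda)$ bits. By (6.3), the reports are polynomially bounded multiples of $\nu$. This proves the claim about message lengths.

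**Number of resets.** Suppose that cut $\alpha$ is reset at time $t_1$ and next at time $t_2$. Then
$$|\log r_\alpha^{t_2}-\log r_\alpha^{t_1}|\ge\tfrac12\log2>\tfrac13.$$
The interval $(t_1,t_2]$ is a disjoint union of at most $2P$ blocks. Over one of them, $\log r_\alpha$ changes by at least $1/(6P)$, so $\alpha$ contributes at least $1/(36P^2)$ to its movement. Different pairs of consecutive resets of $\alpha$ give disjoint intervals. Counting the first reset of each cut separately, there are at most $|I_i|+36P^2G_i$ resets.

The blocks of length one give $|I_i|\le G_i$, so $\chi_i=O(\Lambda^3G_i)$. By (6.4), there are $O(\Lambda^4G_i)$ corrections. Finally, each deletion can be charged to an earlier message about the same block. ∎
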